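\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{aspt}{Assumption}
\renewcommand{\theaspt}{\Alph{aspt}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bk}{\bar\kappa}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CI}{\mathrm{CI}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{Selective inference for quantile regression\\ in high dimensions, with or without smoothing}
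\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for variables chosen by penalized quantile regression should be valid conditionally on that choice. Wang, Panigrahi and He gave an asymptotically exact interval of this kind after Gaussian randomization. Their theorem requires a fixed number of covariates, population values of the nuisance matrices, and two assumptions on remainder terms. We prove conditional coverage without these requirements. The number of covariates $p$ may far exceed the sample size $n$, and the selected model may have any size $q$ with $q\log^3p=o(\sqrt n)$. The check loss need not be smoothed, the model may be misspecified, and the randomization variance may tend to zero. For fixed $p$, we also show that the original interval is valid without the two remainder assumptions, and we enlarge its admissible rarity scale from $o(n^{1/6})$ to $o(n^{1/4})$. The proof works with the exact conditional law of the data and moves the test statistic by translating latent exponential variables.
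\end{abstract}

\section{Introduction}

Quantile regression \cite{KB} describes how covariates act on a chosen quantile of a response. When covariates are numerous, one usually selects a few of them with an $\ell_1$ penalty and reports intervals for their coefficients. Those intervals must account for the selection.

Wang, Panigrahi and He \cite{WPH} do this by adding Gaussian noise to a smoothed quantile objective and conditioning on the outcome. Their Theorem~1 asserts that the conditional coverage of the resulting interval converges uniformly to the nominal level. It holds $p$ fixed, and its pivot contains the population Hessian and score covariance. The selection event may be rare, on a scale $r_n=o(n^{1/6})$ that corresponds to probabilities of order $\exp\{-O(r_n^2)\}$. Two further conditions, their Assumptions C and D, are imposed directly on the errors of two linear expansions.

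The penalty is most useful when $p$ is large, and the Hessian involves an unknown conditional density. This paper gives a guarantee that covers both difficulties.

\subsection{The randomized $\ell_1$-penalized method}

Let $Z_i=(x_i,y_i)\in\RR^p\times\RR$, $i\le n$, be independent with law $\FF$. Fix $\tau\in(0,1)$ and a bounded symmetric density $K$ with finite second moment and distribution function $\cK$. For $h\ge0$, put
\[
\rho_\tau(r)=r\{\tau-\one(r<0)\},\qquad \rho_{\tau,h}(r)=\int\rho_\tau(r+h\epsilon)K(\epsilon)\,d\epsilon .
\]
Thus $h=0$ gives the check loss. Given $\lambda>0$ and an independent $\omega\sim N(0,\Omega)$, variables are selected by solving
\begin{equation}\label{eq:lasso}
\underset{\beta\in\RR^p}{\text{minimize}}\quad \frac1{\sqrt n}\sum_{i=1}^n\rho_{\tau,h}(y_i-x_i^\top\beta)+\lambda\|\beta\|_1-\omega^\top\beta .
\end{equation}
This is the rule of \cite{WPH}, where $\omega$ is written $\sqrt n\omega_n$. Let $\widehat E$ be the support of the solution. If the support is empty or there is no solution, nothing is reported. On $\{\widehat E=E\}$, with $q=|E|$, the target is a coordinate $b_j$ of
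\[
b=\argmin_{\beta\in\RR^E}\EE\{\rho_\tau(y-x_E^\top\beta)-\rho_\tau(y)\}.
\]

\subsection{A first example and our contributions}

Take $\Omega=\Id$ and $\lambda\asymp\sqrt{\log p}$, with $h=0$ or $h\asymp(\log p/n)^{1/4}$. Under the regularity conditions of Section~\ref{sec:basics}, our interval has asymptotically exact coverage given $\{\widehat E=E\}$ for all models of size $o(\sqrt n/\log^3p)$, apart from a family with total selection probability at most $1/n$. The true quantile function need not be sparse or linear, and $E$ may omit important variables.

The contributions are the following.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives uniform conditional coverage for a pivot with estimated nuisance quantities. A single growth condition governs the dimension, penalty, bandwidth, rarity and randomization level. The theorem also bounds the interval length.
\item Corollary~\ref{cor:model} gives coverage conditional on the selected model alone, including the example above.
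\item Theorem~\ref{thm:old} establishes the coverage of the original interval of \cite{WPH} for $r_n=o(n^{1/4})$, without their Assumptions C and D.
\end{enumerate}

\section{Related work}

\subsection*{Inference in high dimensional quantile regression.}
Convolution smoothing is studied in \cite{FGH,HPTZ}. The methods of \cite{BCK,BK} give intervals for prespecified parameters of a sparse model. They do not condition on a selection event, and their targets do not change with the selected set.

\subsection*{Selective inference.}
The polyhedral method \cite{LSST} is exact for Gaussian responses. Tian and Taylor \cite{TT17} extend it to non-Gaussian errors and growing $p$ when the selection event is affine in the response. The event generated by \eqref{eq:lasso} is not of that form.

\subsection*{Randomized selective inference.}
Randomization was introduced for this purpose in \cite{TT18}. Panigrahi \cite{Pan} treats rare events in fixed dimension by Stein's method. The form of our pivot comes from the Gaussian pivot of Panigrahi, Fry and Taylor \cite{PFT}, as adapted in \cite{WPH}. Integrating out the inactive subgradient also has precedents, for example \cite{PMT}.

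Among later papers, \cite{BDP} extends the approach of \cite{WPH} to twice differentiable losses in fixed dimension. Score thinning \cite{PPW} is justified for fixed $p$ and local parameters. The distributed quantile method of \cite{YTZ} uses a surrogate least squares loss and an approximate selective likelihood. It assumes a linear model whose support has been selected, and it retains large deviation conditions on remainders. To our knowledge, no earlier result gives conditional coverage after \eqref{eq:lasso} with growing $p$ or $q$.

Our exact conditional law combines two known formulas. One is the change of variables from randomization to optimization variables \cite{THPMBT}. The other is the finite-sample density of regression quantiles \cite{KB}, which Portnoy \cite{Por} used to go beyond Bahadur expansions. We also use Lindeberg's replacement method and the decomposition of a centered law into two-point laws that is familiar from Skorokhod embedding.

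\section{Pivot using one-step estimators}\label{sec:pivot}

\subsection{Basics}\label{sec:basics}

We write $|\cdot|$ for Euclidean and operator norms, and $\phi,\Phi$ for the standard normal density and distribution function. Fix a constant $C_0\ge1$.

\begin{aspt}\label{A}
For every unit vector $w$, $\EE\exp\{(w^\top x)^2/C_0\}\le2$.
\end{aspt}

\begin{aspt}\label{B}
Given $x$, the response has a $C_0$-Lipschitz density $f(\cdot\mid x)$. For the model $E$ under consideration, $b$ exists and
$J=\EE\{f(x_E^\top b\mid x)x_Ex_E^\top\}\succeq C_0^{-1}\Id$.
\end{aspt}

These correspond to Assumptions A and B of \cite{WPH}. Ours allow an intercept, and the Lipschitz condition is theirs for the full covariate vector rather than for $x_E$. The unselected covariates may be collinear.

Let $\delta\in(0,1]$ and suppose that $\delta^2\Id\preceq\Omega\preceq C_0\Id$. We condition on the penalty subgradient over an index set $A$, chosen in one of two ways.
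\begin{itemize}
\item \emph{Scheme I}, as in \cite{WPH}: $A=\{1,\dots,p\}$. Put $\Lambda=1$.
\item \emph{Scheme II}, for large $p$: $A=E$ and $\Omega$ is diagonal. Put $\Lambda=\log(ep)$.
\end{itemize}

Set $\cK_h(r)=\cK(r/h)$ for $h>0$ and $\cK_0(r)=\one(r\ge0)$. For $\beta\in\RR^E$, define
\[
\psi_\beta(Z)=x\{\cK_h(x_E^\top\beta-y)-\tau\},\qquad
\chi_\beta(Z)=x_E\{\one(y\le x_E^\top\beta)-\tau\},
\]
and $S(\beta)=n^{-1/2}\sum_{i\le n}\psi_\beta(Z_i)$. Let $G(\beta)\in\RR^{p\times q}$ be the derivative of $\EE\psi_\beta$, and let $G_E(\beta)$ consist of its rows in $E$.

Write $\widehat\beta\in\RR^E$ for the nonzero part of the solution of \eqref{eq:lasso}, and $s$ for its signs. Stationarity reads $\widehat S+\widehat D=\omega$, where $\widehat S$ and $\widehat D$ are subgradients of the loss and the penalty. In particular $\widehat D_E=\lambda s$, and $\widehat S=S(\widehat\beta)$ if $h>0$. These quantities are almost surely unique (Appendix~\ref{app:law}).

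\subsection{The conditional law}

Choose a unit vector $a\in\RR^E$. It may depend on $E,s,j$ and $\FF$, but not otherwise on the data or $\omega$. The coordinate vector $a=\mathbf e_j$ requires no knowledge of $\FF$. Decompose $\sqrt n\widehat\beta=\widehat V+\widehat t\,a$ with $\widehat V\perp a$. Our conditioning event is
\[
\cE=\{\widehat E=E,\ \widehat D_A=d,\ \widehat V=v\}.
\]
It confines $\widehat t$ to the interval $I=\{t:\sign(v+ta)=s\}$. Put $\beta_t=(v+ta)/\sqrt n$, and define the weight
\[
W(z)=\exp\Big\{-\tfrac12(z_A+d)^\top\Omega_{A,A}^{-1}(z_A+d)\Big\}\prod_{l\notin A}\PP(|\omega_l-z_l|\le\lambda),\qquad z\in\RR^p .
\]

We describe the law given $\cE$ through a reference law $P$. Under $P$, there are $n-q$ \emph{free} observations $Z_i\sim\FF$, $i>q$, and $q$ \emph{anchors} $(x_i,\epsilon_i)$, $i\le q$. Each anchor has $x_i$ drawn from the covariate law and $\epsilon_i\sim K$. All these draws are independent. At position $t$, the anchors receive responses $y_i=x_{i,E}^\top\beta_t-h\epsilon_i$. Define
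\begin{align*}
S_t&=n^{-1/2}\Big[\sum_{i\le q}x_i\{\cK(\epsilon_i)-\tau\}+\sum_{i>q}\psi_{\beta_t}(Z_i)\Big],\\
\Pi_t&=\frac1{q!}\det(x_{1,E},\dots,x_{q,E})^2\prod_{i\le q}f(x_{i,E}^\top\beta_t-h\epsilon_i\mid x_i).
\end{align*}

\begin{prop}\label{prop:law}
Let $h\ge0$. On the event that the support is $E$ and the signs are $s$, the pair $(\widehat V,\widehat D_{A\setminus E})$ has Lebesgue density
\[
\mathfrak p(\cE)=\frac{n!\,\det(2\pi\Omega_{A,A})^{-1/2}}{(n-q)!\,n^q}\int_I\EE_P\{\Pi_tW(S_t)\}\,dt .
\]
Given $\cE$, the joint law of $\widehat t$, $\widehat S$ and the unordered sample is that of $t$, $S_t$ and the sample just described under the probability measure
\[
d\mu\ \propto\ \one_I(t)\,\Pi_tW(S_t)\,dt\,dP .
\]
\end{prop}

Conditional probabilities given $\cE$ always refer to this version.

\subsection{Our pivot}

The relevant population quantities are
\[
\nu=J^{-1}\mathbf e_j,\quad \sigma^2=\EE(\nu^\top\chi_b)^2,\quad \xi=-\nu^\top\chi_b/\sigma,\quad c=\EE(\xi\psi_b),\quad g=G(b)a .
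\]
We estimate $J$ with Powell's kernel estimator \cite{Pow} and take one Newton step from $\widehat\beta$:
\begin{gather*}
\widehat J=\frac1{2n^{3/4}}\sum_{i\le n}\one\big(|y_i-x_{i,E}^\top\widehat\beta|\le n^{-1/4}\big)x_{i,E}x_{i,E}^\top,\qquad \widehat\nu=\widehat J^{-1}\mathbf e_j,\\
\widetilde b_j=\widehat\beta_j-\frac1n\sum_{i\le n}\widehat\nu^\top\chi_{\widehat\beta}(Z_i),\qquad
\widehat\sigma^2=\frac1n\sum_{i\le n}\{\widehat\nu^\top\chi_{\widehat\beta}(Z_i)\}^2,\\
\widehat c=-\frac1{n\widehat\sigma}\sum_{i\le n}\psi_{\widehat\beta}(Z_i)\,\widehat\nu^\top\chi_{\widehat\beta}(Z_i),\qquad
\widehat g=n^{-1/4}\{S(\widehat\beta+n^{-1/4}a)-S(\widehat\beta)\}.
\end{gather*}
For $T\in\RR$ and $z,c',g'\in\RR^p$, let
\[
\cP(T,z,c',g')=\frac{\int_{-\infty}^0\int_I\phi(T+u)\,W\{z+uc'+(t-\widehat t)g'\}\,dt\,du}{\int_{-\infty}^\infty\int_I\phi(T+u)\,W\{z+uc'+(t-\widehat t)g'\}\,dt\,du}.
\]
Our pivot and interval are
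\[
\mathrm{Pivot}(\theta)=\cP\big(\sqrt n(\widetilde b_j-\theta)/\widehat\sigma,\ \widehat S,\ \widehat c,\ \widehat g\big),\qquad
\CI=\{\theta:\alpha/2\le\mathrm{Pivot}(\theta)\le1-\alpha/2\}.
\]
If $\widehat J$ is singular or $\widehat g_E=0$, set $\CI=\RR$. Otherwise the pivot decreases in $\theta$, by the monotone likelihood ratio in $u$, so $\CI$ is an interval. The integrals are two-dimensional for every $p$ and $q$.

\subsection{Link with the refitted pivot}\label{sec:link}

The pivot of \cite{WPH} is the same function with other inputs. Take Scheme I and $h>0$. Let $\bar b$ and $\beta^{\rm re}$ minimize the population and sample smoothed losses over $\RR^E$, and put $\bar G=G(\bar b)$. Define $\bar\sigma,\bar c$ like $\sigma,c$, with $(J,\chi_b,\psi_b)$ replaced by $(\bar G_E,\psi_{\bar b,E},\psi_{\bar b})$.

Their conditioning event is $\cE$ with
$a\propto(\bar G^\top\Omega^{-1}\bar G)^{-1}\bar G^\top\Omega^{-1}\bar c$.
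In their notation, $M^j=\bar c/\bar\sigma$, and multiplying out their matrices gives
$\sqrt n(M^j\widehat\beta_n^{j\cdot E}+N^j\widehat\Gamma_n^{j\cdot E})=S(\beta^{\rm re})-\sqrt n\bar G\beta^{\rm re}$.
After affine changes of the two integration variables, their pivot is therefore
\begin{equation}\label{eq:old}
\cP\Big(\sqrt n(\beta^{\rm re}_j-\theta)/\bar\sigma,\ \ S(\beta^{\rm re})+\sqrt n\bar G(\widehat\beta-\beta^{\rm re}),\ \ \bar c,\ \ \bar Ga\Big).
\end{equation}

\section{Asymptotic theory}\label{sec:theory}

Measure the rarity of the conditioning event by $\ell=\max\{0,-\log\mathfrak p(\cE)\}$, and set
\[
\kappa_0=|A|\log(e/\delta)+q\lambda^2+nh^4+\ell+\log n .
\]

\begin{thm}\label{thm:main}
Fix $\tau,K,C_0$, a level $\alpha\in(0,1)$ and a sequence $\varepsilon_n\to0$. Let $\mathcal C_n$ contain all choices of $p,\FF,h,\lambda,\Omega,\delta,j,a$, the scheme and the event $\cE$ that satisfy Assumptions \ref{A} and \ref{B} and
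\begin{equation}\label{eq:growth}
\Lambda^2\kappa_0\le\varepsilon_n\,\delta^2\sqrt n .
\end{equation}
Then
\[
\lim_n\ \sup_{\mathcal C_n}\ \big|\PP(b_j\in\CI\mid\cE)-(1-\alpha)\big|=0 .
\]
If $\delta$ is also bounded away from zero, then uniformly, in probability given $\cE$,
\[
\sqrt n\,\operatorname{length}(\CI)\le2\,\Phi^{-1}(1-\alpha/2)\,\sigma\sqrt{1+c^\top\Omega^{-1}c}+o_p(1)=O_p(1).
\]
\end{thm}

Three special cases help to read \eqref{eq:growth}.
\begin{enumerate}
\item In Scheme I with $\lambda$ and $\delta$ fixed, it asks that $p=o(\sqrt n)$, $\ell=o(\sqrt n)$ and $0\le h=o(n^{-1/8})$.
\item In Scheme II, the ambient dimension enters only through $\log p$.
\item If $p$, $\lambda$ and $nh^4$ are bounded and $\ell=O(\log n)$, the randomization variance need only satisfy $\delta^2\sqrt n/\log n\to\infty$.
\end{enumerate}

The density $\mathfrak p(\cE)$ can be replaced by the probability of the selected model.

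\begin{cor}\label{cor:model}
Use Scheme II. Uniformly over all choices satisfying Assumptions \ref{A} and \ref{B}, and \eqref{eq:growth} with $\ell=-\log\PP(\widehat E=E)$,
\[
\PP(b_j\in\CI\mid\widehat E=E)\longrightarrow1-\alpha .
\]
In particular, let $\delta$ be fixed, $\lambda^2+nh^4=O\{\log(ep)\}$, and $q_n\log^3(ep)=o(\sqrt n)$ with $q_n\ge1$. The convergence is then uniform over models of size at most $q_n$ that satisfy Assumption~\ref{B}, outside a family of total selection probability at most $1/n$.
\end{cor}

We next return to the original interval.

\begin{thm}\label{thm:old}
In the setting of Section~\ref{sec:link}, fix $p$ and $\Omega$. Let $0<h=o(n^{-1/4})$ and $1\le r_n=o(n^{1/4})$. Suppose that $\lambda+\sqrt n|\EE\psi_b|\le C_0r_n$, and that $I$ contains an interval of length $1/n$ on which $\sqrt n|\beta_t-b|\le C_0r_n$. Under Assumptions \ref{A} and \ref{B}, the interval obtained by inverting \eqref{eq:old} has coverage given $\cE$ that converges uniformly to $1-\alpha$.
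\end{thm}

The two conditions involving $r_n$ hold in the parametrization of \cite{WPH}. There the target and nuisance parameters are $O(r_n/\sqrt n)$, while $\lambda$, $v$, $d$ and the truncation limits are treated as constants.

The obstacle to these results is that, for the check loss, the usual uniform Bahadur bound outside an event of probability $e^{-\kappa}$ has order $\kappa^{3/4}n^{-1/4}$. This diverges well before $\kappa$ reaches $\sqrt n$, and the weight $W$ amplifies it further. Proposition~\ref{prop:law} lets us treat $\widehat\beta$ as the nonrandom point $\beta_t$, so that remainders become sums of independent terms. Lemma~\ref{lem:replace} shows that such sums hardly change the weighted law, even when its total mass is exponentially small. Proposition~\ref{prop:gauss} then translates latent variables to produce the two-dimensional density that appears in $\cP$. All proofs are in the appendices.

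\section{Discussion}

Conditional inference after randomized quantile regression needs neither a fixed dimension nor a smooth loss, and estimating the conditional density does not invalidate it. Some questions remain. We do not prove that \eqref{eq:growth} is necessary, and the factor $\Lambda^2$ may be improvable. Scheme II requires independent randomization coordinates. Finally, the direction $a$ of \cite{WPH} depends on $\FF$. Theorem~\ref{thm:main} allows that direction, or an estimate of it from independent data, but does not cover estimating it from the same sample.

\appendix

\section{Proofs for results in Section \ref{sec:pivot}}\label{app:law}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
For fixed data, the solution set of \eqref{eq:lasso} is the subdifferential at $\omega$ of a convex conjugate. That function is differentiable almost everywhere in the interior of its domain, and the boundary of the domain is null. Hence almost surely there is at most one solution. Below, $D\in\RR^p$ ranges over vectors with $D_E=\lambda s$ and $\|D\|_\infty\le\lambda$, and $\beta$ has signs $s$.

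Let $h>0$. The map $(\sqrt n\beta,D_{E^c})\mapsto S(\beta)+D$ is Lipschitz. The preimages of $\omega$ are the solutions with support $E$ and signs $s$. By the Cauchy--Binet formula, its Jacobian is
\[
n^{-q}\sum_{|N|=q}\det(x_{i,E}:i\in N)^2\prod_{i\in N}h^{-1}K\{(x_{i,E}^\top\beta-y_i)/h\}.
\]
By the area formula, the density of $(\sqrt n\widehat\beta,\widehat D_{E^c})$ given the data is this Jacobian times the $N(0,\Omega)$ density at $S(\beta)+D$. In the term indexed by $N$, substitute $y_i=x_{i,E}^\top\beta-h\epsilon_i$ for $i\in N$. Each kernel factor, together with $f(y_i\mid x_i)\,dy_i$, becomes $f(x_{i,E}^\top\beta-h\epsilon_i\mid x_i)K(\epsilon_i)\,d\epsilon_i$.

Let $h=0$, and let $N$ index the zero residuals. Stationarity reads
\[
\omega=n^{-1/2}\Big\{\sum_{i\in N}x_i(w_i-\tau)+\sum_{i\notin N}\psi_\beta(Z_i)\Big\}+D,\qquad w_i\in[0,1].
\]
The vectors $x_{i,E}$, $i\in N$, are almost surely linearly independent, since the responses have conditional densities. If $|N|<q$, then $\omega_E$ lies in one of finitely many proper affine subspaces determined by the data. Thus $|N|=q$ almost surely, and $w_N$ and $D$ are unique. Change variables from $y_N$ to $\sqrt n\beta$, and from $\omega$ to $(w_N,D_{E^c})$. Each change has Jacobian $n^{-q/2}|\det(x_{i,E}:i\in N)|$. Writing $w_i=\cK(\epsilon_i)$ gives the same expression as for $h>0$.

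In both cases the $\binom nq$ sets $N$ contribute equally to the law of the unordered sample. Take $N=\{1,\dots,q\}$, integrate out $D_{A^c}$, and write $\sqrt n\beta=v+ta$.
\end{proof}

\section{Supporting results for Section \ref{sec:theory}}

\subsection{Conventions and tail bounds}

To obtain uniformity, it suffices to argue along an arbitrary sequence of elements of $\mathcal C_n$. Choose $\kappa$ so that
\[
\kappa_0=o(\kappa),\qquad \bk:=\Lambda^2\kappa=o(\delta^2\sqrt n).
\]
Constants $C$ do not depend on $n$. Call a quantity \emph{negligible} if it is $O(e^{-\kappa/C})$. This property survives square roots and multiplication by $e^{O(\kappa_0)}$, hence by $n^CC^q$. We use the following notation.
\begin{itemize}
\item ``W.o.p.'' means outside an event of negligible $P$-probability.
\item $X\lll Y$ means that $|X|\le o(1)Y+{}$a negligible quantity.
\item $o_\mu(1)$ denotes convergence to zero in $\mu$-probability, and $\EE$ denotes expectation under $P$.
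\end{itemize}
Put $B_t=\sqrt n(\beta_t-b)$. Unless stated otherwise, bounds are uniform over $|B_t|\le2\sqrt\kappa$. In this range $|\beta_t-b|=o(n^{-1/4})$.

A $C_0$-Lipschitz density is bounded by $\sqrt{C_0}$. Also,
$G(\beta)=\EE\{xx_E^\top\int f(x_E^\top\beta-h\epsilon\mid x)K(\epsilon)d\epsilon\}$ and $\EE\chi_b=0$.
The assumptions and the symmetry of $K$ give
\begin{equation}\label{eq:pop}
\begin{gathered}
|G(\beta)|\le C,\quad |G(\beta)-G(b)|\le C|\beta-b|,\quad |G_E(b)-J|\le Ch,\\
|\EE\psi_{b,E}|\le Ch^2,\qquad |\EE\chi_\beta-J(\beta-b)|\le C|\beta-b|^2 .
\end{gathered}
\end{equation}
We have $h\to0$, $\EE x_Ex_E^\top\succeq J/\sqrt{C_0}$ and $|\one(\cdot)-\tau|\ge\min(\tau,1-\tau)$. Hence $|\nu|$, $\sigma$ and $|g_E|$ are bounded away from zero and infinity, and $|c|+|g|\le C$. The variable $\xi$ is centered and sub-Gaussian with variance one. By H\"older's inequality, $m_1:=\EE\xi_+=\EE\xi_-\ge1/C$.

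\paragraph{Records.}
Enlarge each free observation independently to a \emph{record} $(Z,Z',U)$. Write $\xi=\xi(Z)$ and $\xi'=\xi(Z')$. If $\xi\ne0$, draw $Z'=(x',y')$ with density $|\xi'|\one(\xi\xi'<0)/m_1$ relative to $\FF$, and let $\xi U$ be an independent standard exponential variable. If $\xi=0$, draw $Z'\sim\FF$ and put $U=0$. Extend $P$ and $\mu$ accordingly. The conditional density of $Z'$ is bounded in $L^2(\FF)$.

A function of a record has \emph{size $\eta$} if it is a sum of boundedly many terms $\gamma Y(x)$ or $\gamma Y(x')$ of the following kind. The vector $Y(x)$ is sub-Gaussian under $\FF$ with bounded constant, and the scalar $\gamma\in[-1,1]$ satisfies
\begin{equation}\label{eq:size}
\EE\big[|\gamma|\{F(x)+F(x')\}\big]\le C\eta\,\{\EE F(x)^2\}^{1/2}\quad\text{for all }F\ge0 .
\end{equation}
Condition \eqref{eq:size} holds if $\gamma$ depends only on $Z$ and $\EE(|\gamma|\mid x)$ has $L^2$ norm $O(\eta)$. It also holds if $|\gamma|\le\one(0<U<C\eta)$, since that event has conditional probability at most $C\eta|\xi|$ given $(Z,Z')$. Thus $\psi_\beta,\chi_\beta,\xi$ have size $1$, while $\psi_\beta-\psi_{\beta'}$ and $\chi_\beta-\chi_{\beta'}$ have size $|\beta-\beta'|$. For a function $\Gamma$ of a record, write
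\[
\GG\Gamma=n^{-1/2}\sum_{i>q}(\Gamma_i-\EE\Gamma),\qquad T=\GG\xi .
\]

\paragraph{Tail bounds.}
Let $k=\lceil\Lambda\kappa\rceil$ and $\|z\|=\max_{|N|\le k}|z_N|$. This norm is Euclidean on $\RR^q$, and also on $\RR^p$ in Scheme I. Taking a $1/4$-net on each support gives a net of the $k$-sparse unit vectors with $e^{O(\bk)}$ points.

If $\Gamma$ has size $\eta$, then $\EE|w^\top\Gamma|^m\le\eta\,C^mm!$ for unit $w$ and $m\ge2$. The same bound holds for $\gamma(w^\top x)(w'^\top x_E)$ when $\gamma$ satisfies \eqref{eq:size}. Bernstein's inequality and a union bound show that, w.o.p.,
\begin{align}
\|\GG\Gamma\|&\le C\big(\sqrt{\eta\bk}+\bk/\sqrt n\big),\label{eq:vec}\\
\sup_{|w|=1}\big\|\GG(\gamma xx_E^\top)w\big\|&\le C\big(\sqrt{\eta\bk}+\bk/\sqrt n\big).\label{eq:mat}
\end{align}
These bounds also hold for any fixed subset of the summands. Without the union bound, we get $|T|\le C\sqrt\kappa$ w.o.p.

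The same net gives $\|Y(x)\|+\|Y(x')\|\le C\sqrt{\bk}$ w.o.p., and $\EE\|Y(x)\|^4\le C\bk^2$. It also gives $\sum_{i\le q}(w^\top x_i)^2\le C\bk$ w.o.p., simultaneously for $k$-sparse unit $w$. By Cauchy--Schwarz, for all $|\gamma_i|\le1$ and unit $w\in\RR^E$,
\begin{equation}\label{eq:anch}
\Big\|\sum_{i\le q}\gamma_ix_i\Big\|+\Big\|\sum_{i\le q}\gamma_ix_ix_{i,E}^\top w\Big\|\le C\bk\qquad\text{w.o.p.}
\end{equation}

Call a random vector $\Delta$ \emph{small} if $\Delta=\GG\Gamma+w$, where $\Gamma$ is a nonrandom function of size $n^{-1/2}$, possibly depending on $t$, and $\|w\|=O(n^{-1/4})$ w.o.p. By \eqref{eq:vec}, a small vector has $\|\Delta\|=o(\delta)$ w.o.p. Nonrandom linear maps on $\RR^q$ with bounded operator norm preserve smallness.

\subsection{Behavior of the weight function}

\begin{lem}\label{lem:weight}
The function $\Psi=-\log W$ is nonnegative and satisfies $0\preceq\nabla^2\Psi\preceq\Omega^{-1}$. If $\Psi(z)=O(\kappa)$ and $\|z'-z\|\le\delta$, then $\Psi(z')=O(\kappa)$ and, for all $w,w'$,
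\[
|\nabla\Psi(z)|\le\frac{C\sqrt\kappa}\delta,\qquad
|\nabla\Psi(z)^\top w|\le\frac{C\sqrt\kappa\,\|w\|}\delta,\qquad
|w^\top\nabla^2\Psi(z')w'|\le\frac{C\|w\|\|w'\|}{\delta^2}.
\]
Consequently, uniformly in $z$ and $d$,
\begin{equation}\label{eq:stable}
W(z+w)-W(z)\lll W(z)\qquad\text{if }\|w\|=O(n^{-1/4}).
\end{equation}
\end{lem}

\begin{proof}
After scaling by $\Omega_{l,l}^{1/2}\ge\delta$, a coordinate $l\notin A$ contributes $\Psi_l(r)=-\log w_l(r)$. Here $w_l(r)=\PP(N\in r+[-\lambda',\lambda'])$ with $N$ standard normal. This function is log-concave, and $\Psi_l''$ is one minus a conditional variance, so $0\le\Psi_l''\le1$. This proves the first assertion. A nonnegative function with $\delta^{-2}$-Lipschitz gradient satisfies $|\nabla\Psi|^2\le2\Psi/\delta^2$. Thus $\sqrt\Psi$ is $\delta^{-1}$-Lipschitz, and the three bounds follow in Scheme I.

For Scheme II we claim that, in the scaled coordinate,
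\begin{equation}\label{eq:self}
|\Psi_l'|\le C\sqrt\Lambda\,(\Psi_l+1/p),\qquad \Psi_l''\le C\Lambda\,(\Psi_l+1/p).
\end{equation}
If $w_l\le1/2$, use $(\Psi_l')^2\le2\Psi_l$ and $\Psi_l''\le1$. Otherwise, $|w_l'|$ and $|w_l''|$ are at most the expectations of $|N|$ and $N^2+1$ over an event of probability $1-w_l\le\Psi_l$. Split these expectations at $|N|=2\sqrt\Lambda$. The outer parts are $O(1/p)$. Since $\Psi_l''=(\Psi_l')^2-w_l''/w_l$, the claim follows.

Write $w=w^{(1)}+w^{(2)}$, where $w^{(1)}$ keeps the coordinates in $A$ and the $k$ largest coordinates in absolute value. Then $|w^{(1)}|\le2\|w\|$ and $\|w^{(2)}\|_\infty\le\|w\|/\sqrt k$. For $w=z'-z$, adding $w^{(2)}$ changes each $\log(\Psi_l+1/p)$ by $O(1)$, and adding $w^{(1)}$ changes $\sqrt\Psi$ by $O(1)$. Hence $\Psi(z')=O(\kappa)$. By \eqref{eq:self}, the part of $\nabla\Psi(z)$ outside $A$ has $\ell_1$ norm $O(\sqrt\Lambda\kappa/\delta)$. The part of $\nabla^2\Psi(z')$ outside $A$ is diagonal with trace $O(k/\delta^2)$. Use these facts for $w^{(2)}$ and the Euclidean bounds for $w^{(1)}$. This gives the gradient bound and the Hessian bound with $w'=w$. Cauchy--Schwarz gives the case of general $w'$.

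For \eqref{eq:stable}, either both values of $\Psi$ exceed $\kappa$, or they differ by $o(1)$.
\end{proof}

\subsection{Localization}

\begin{lem}\label{lem:local}
(i) Consider the loss term of \eqref{eq:lasso} on $\RR^E$, summed over $n$ or $n-q$ independent observations from $\FF$. Outside an event of negligible probability, every subgradient at every $\beta$ with $\sqrt n|\beta-b|\ge\sqrt\kappa$ has norm at least $\sqrt\kappa/C$.

(ii) We have $\EE\Pi_t^2\le C^q$, and $\mu(|B_t|>\sqrt\kappa)$ is negligible.

(iii) If events $\mathcal A_t$ satisfy $\EE\{\Pi_tW(S_t)\one_{\mathcal A_t}\}\lll\EE\{\Pi_tW(S_t)\}$, then their $\mu$-probability tends to zero. This applies to events of negligible $P$-probability and to $\{\Psi(S_t)>\kappa\}$.
\end{lem}

\begin{proof}
(i) Put $\varrho=\sqrt{\kappa/n}$ and $Q(\beta)=n^{-1}\sum_i\{\rho_{\tau,h}(y_i-x_{i,E}^\top\beta)-\rho_{\tau,h}(y_i-x_{i,E}^\top b)\}$. By \eqref{eq:pop} and $h^2=o(\varrho)$, we have $\EE Q(\beta)\ge2\varrho^2/C_1$ on the sphere $|\beta-b|=\varrho$, for a constant $C_1$.

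The contraction inequality \cite[Theorem 4.12]{LT} states that
$\EE F(\frac12\sup|\sum_i r_i\varphi_i(z_i)|)\le\EE F(\sup|\sum_ir_iz_i|)$.
Here the $r_i$ are independent random signs, $F$ is nonnegative, convex and increasing, the $\varphi_i$ are $1$-Lipschitz and vanish at zero, and the suprema are over a bounded set of vectors $z$. With symmetrization and a $1/2$-net, it gives, for $u>0$,
\[
\EE\exp\Big(u\sup_{|\beta-b|\le\varrho}|Q-\EE Q|\Big)\le\EE\exp\Big(\frac{4u\varrho}n\Big|\sum_ir_ix_{i,E}\Big|\Big)\le5^q\exp(Cu^2\varrho^2/n).
\]
So the supremum exceeds $\varrho^2/C_1$ with probability at most $5^qe^{-\kappa/C}$. Otherwise $Q\ge\varrho^2/C_1$ on the sphere. By convexity, all radial slopes of $\sqrt nQ$ on and beyond the sphere are at least $\sqrt\kappa/C_1$.

(ii) Hadamard's inequality, $\EE|x_E|^4\le Cq^2$ and $q!\ge(q/e)^q$ give $\EE\Pi_t^2\le C^q$. Next, rotate $a$ to the first coordinate and expand the determinant along that coordinate. This gives
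\[
\det(x_{1,E},\dots,x_{q,E})^2\le q\max_{i\le q}|a^\top x_{i,E}|\prod_{i\le q}(1+|x_{i,E}|^2).
\]
Integrating in $t$ the density factor at the maximizing index gives $\sqrt n/\max_i|a^\top x_{i,E}|$. Hence $\int_\RR\Pi_t\,dt$ has $L^2$ norm at most $\sqrt nC^q$.

We have $\Psi(z)\ge|z_E+\lambda s|^2/(2C_0)$ and $q\lambda^2=o(\kappa)$. By (i) and \eqref{eq:anch}, $\sup_{|B_t|>\sqrt\kappa}W(S_t)$ is therefore negligible w.o.p. Since $W\le1$, Cauchy--Schwarz shows that $\int_{|B_t|>\sqrt\kappa}\EE\{\Pi_tW(S_t)\}dt$ is negligible. On the other hand, Proposition~\ref{prop:law} gives
\begin{equation}\label{eq:mass}
\int_I\EE\{\Pi_tW(S_t)\}\,dt\ge\delta^{|A|}e^{-\ell}\ge e^{-\kappa_0}.
\end{equation}

(iii) Integrate over $\{t\in I:|B_t|\le\sqrt\kappa\}$, which has length at most $2\sqrt\kappa$, and use (ii) and \eqref{eq:mass}. The last assertion follows from $\EE\Pi_t^2\le C^q$.
\end{proof}

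\subsection{Replacement bounds}

\begin{lem}\label{lem:replace}
Let $\Xi,\Gamma$ take values in $\RR^p$, and let $\Xi',\Gamma'$ take values in $\RR^q$. Suppose that $\Xi,\Xi'$ have size $1$ and $\Gamma,\Gamma'$ have size $n^{-1/2}$. Let $m\in\RR^q$ be nonrandom with $|m|=o(n^{1/4})$. Uniformly in $z$ and $d$, with $W_0=W(z+\GG\Xi)$,
\begin{align}
\EE|W(z+\GG\Xi+\GG\Gamma)-W_0|&\lll\EE W_0,\label{eq:L1}\\
\EE\big[W_0\big(1-\sech\{(m+\GG\Xi')^\top\GG\Gamma'\}\big)\big]&\lll\EE W_0.\label{eq:bil}
\end{align}
\end{lem}

\begin{proof}
Let $F(z_1,z_2,z_3)=W(z_1)\sech(z_2^\top z_3)\in(0,1]$. We first prove
\begin{equation}\label{eq:lind}
\EE F(z+\GG\Xi+\GG\Gamma,\ m+\GG\Xi',\ \GG\Gamma')-\EE W_0\lll\EE W_0 .
\end{equation}
Insert the summands of $(\GG\Gamma,\GG\Gamma')$ one record at a time. At step $i$, let $\zeta$ and $\zeta'$ be the centered versions of $(\Xi_i,\Xi'_i,0)$ and $(\Gamma_i,0,\Gamma'_i)$. The step compares $F\{r+(\zeta+\zeta')/\sqrt n\}$ with $F(r+\zeta/\sqrt n)$, where $r=(r_1,r_2,r_3)$ is independent of record $i$. By \eqref{eq:vec}, $|r_2|=o(n^{1/4})$ and $|r_3|\le1$ w.o.p. Condition on such an $r$.

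Outside a negligible event for record $i$, all blocks of $\zeta/\sqrt n$ and $\zeta'/\sqrt n$ have $\|\cdot\|$-norm $o(n^{-1/4})$. If $\Psi(r_1)>\kappa$, both conditional expectations are negligible by \eqref{eq:stable}. Otherwise define the seminorm
\[
N(w)=|\nabla\Psi(r_1)^\top w_1|+\|w_1\|/\delta+|r_2^\top w_3|+|w_2|+|w_3| .
\]
The first two derivatives of $\log\cosh$ are bounded. By Lemma~\ref{lem:weight}, every $r'$ within $n^{-1/4}$ of $r$ in each block thus satisfies
\[
F(r')\asymp F(r),\qquad |w^\top\nabla^2F(r')w'|\le CF(r)N(w)N(w').
\]
Off the exceptional event, the difference at step $i$ therefore equals
\[
n^{-1/2}\nabla F(r)^\top\zeta'+O\big[n^{-1}F(r)\{N(\zeta)+N(\zeta')\}N(\zeta')\big].
\]
The linear term has mean zero, and its expectation over the exceptional event is negligible by Cauchy--Schwarz. For each sub-Gaussian vector $Y(x)$ occurring in $\zeta$ or $\zeta'$, placed in its block, the $L^4$ norm of $N\{Y(x)\}$ is $O(\sqrt{\bk}/\delta+|r_2|)=o(n^{1/4})$. Bound products by sums of squares and apply \eqref{eq:size} with $\eta=n^{-1/2}$, using Jensen's inequality for the centering terms. This gives
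\[
\EE\big[\{N(\zeta)+N(\zeta')\}N(\zeta')\big]=o(\sqrt n)\,O(n^{-1/2})=o(1).
\]
Also $F(r)\le C\,\EE\{F(r+\zeta/\sqrt n)\mid r\}$. Each step thus changes the expectation by at most $o(1/n)$ times its current value, plus a negligible term, uniformly in $i$. Iterating proves \eqref{eq:lind}. Taking $\Gamma=0$ gives \eqref{eq:bil}.

For \eqref{eq:L1}, put $W_u=W(z+\GG\Xi+u\GG\Gamma)$. By \eqref{eq:lind}, $\EE W_u-\EE W_0\lll\EE W_0$ for $u=1/2$ and $u=1$. Since $\|\GG\Gamma\|=o(\delta)$ w.o.p., Lemma~\ref{lem:weight} shows that, w.o.p., either $W_{1/2}\le e^{-\kappa}$ or $\sqrt{W_0W_1}\ge\{1-o(1)\}W_{1/2}$. Expanding the square gives $\EE(\sqrt{W_1}-\sqrt{W_0})^2\lll\EE W_0$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{lem}\label{lem:small}
(i) If $\Delta\in\RR^p$ is small, then $\nabla\Psi(S_t)^\top\Delta=o_\mu(1)$, and uniformly in $t'$,
\[
\EE\{\Pi_{t'}|W(S_t+\Delta)-W(S_t)|\}\lll\EE\{\Pi_{t'}W(S_t)\}.
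\]
(ii) If $\Delta\in\RR^q$ is small and $m,\Xi'$ are as in Lemma~\ref{lem:replace}, then $(m+\GG\Xi')^\top\Delta=o_\mu(1)$.

(iii) If a scalar function $\Gamma$ has size $\eta=o(n^{-1/4})$, then $\GG\Gamma=o_\mu(1)$.
\end{lem}

\begin{proof}
Given the anchors, $S_t=z+\GG\psi_{\beta_t}$ for a fixed $z$. Apply Lemma~\ref{lem:replace} conditionally, multiply by $\Pi_{t'}$ and integrate, using $\EE\Pi_{t'}^2\le C^q$.

The display in (i) follows from \eqref{eq:L1} and \eqref{eq:stable}. With $t'=t$, Markov's inequality and Lemma~\ref{lem:local}(iii) give $\Psi(S_t+\Delta)-\Psi(S_t)=o_\mu(1)$. The quadratic Taylor term is $O(\|\Delta\|^2/\delta^2)=o_\mu(1)$, which proves (i).

Part (ii) follows from \eqref{eq:bil} and Lemma~\ref{lem:local}(iii). The $O(n^{-1/4})$ part of $\Delta$ is harmless because $|m+\GG\Xi'|=o(n^{1/4})$ w.o.p. For (iii), assume $\eta\ge n^{-1/2}$ and apply (ii) in one coordinate, with $m=\sqrt n\eta$, $\Xi'=0$ and $\Delta=\GG\Gamma/m$.
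\end{proof}

\begin{lem}\label{lem:jac}
If $|t'-t|=O(1)$, then $\EE\{|\Pi_{t'}-\Pi_t|W(S_t)\}\lll\EE\{\Pi_tW(S_t)\}$.
\end{lem}

\begin{proof}
Let $\Pi^{(i)}$ use $t'$ in its first $i$ density factors and $t$ in the others. Condition on everything except anchor $i$. The determinant is then $w^\top x_{i,E}$, with $|w|\le\prod_{l\le q,\,l\ne i}|x_{l,E}|$. Let $r$ be $S_t$ without the term of anchor $i$, and let $f_t$ be the density factor of that anchor. By Assumption~\ref{B} and \eqref{eq:pop},
\[
\EE\{(w^\top x_{i,E})^2|f_{t'}-f_t|\}\le C|w|^2/\sqrt n,\qquad
\EE\{(w^\top x_{i,E})^2f_t\}=w^\top G_E(\beta_t)w\ge|w|^2/C .
\]
By \eqref{eq:stable}, inserting $W(S_t)$ in these expectations multiplies them by $\{1+o(1)\}W(r)$, up to $|w|^2$ times a negligible term. Multiply by the other density factors and by $1/q!$, and integrate. Since $\EE|w|^2/q!\le C^q$,
\[
\EE\{|\Pi^{(i)}-\Pi^{(i-1)}|W(S_t)\}\le Cn^{-1/2}\,\EE\{\Pi^{(i-1)}W(S_t)\}+\text{negligible}.
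\]
Iterate over $i\le q$ and use $q=o(\sqrt n)$.
\end{proof}

\subsection{Log-concave densities in the plane}

\begin{lem}\label{lem:convex}
There is a universal function $\vartheta(R)$, tending to zero as $R\to\infty$, with the following property. Let $\varphi,\varphi^\dagger$ be continuous convex functions on a closed convex set $\mathcal D\subset\RR^2$ with nonempty interior. Let $R\ge3$, and suppose that $\cL=\{\varphi\le\inf_{\mathcal D}\varphi+R\}$ is nonempty and compact. If $\varphi^\dagger-\varphi$ is within $\varepsilon\le1$ of a constant on $\cL$, then the laws proportional to $e^{-\varphi^\dagger}\one_{\mathcal D}$ and $e^{-\varphi}\one_{\cL}$ are within $\vartheta(R)+e^{2\varepsilon}-1$ in total variation.
\end{lem}

\begin{proof}
We may suppose that the constant is zero and that $\varphi$ attains its minimum $0$ at the origin. Consider a ray from the origin that leaves $\cL$ at radius $r_0$ and continues in $\mathcal D$. Then $\varphi=R$ at that radius. Convexity gives $\varphi^\dagger\le1+Rr/r_0$ for $r\le r_0$, and $\varphi^\dagger\ge-1+(R-2)r/r_0$ for $r\ge r_0$. In polar coordinates, the ratio of the outer mass to the inner mass on this ray is at most
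\[
\vartheta(R)=e^2\int_1^\infty re^{-(R-2)r}dr\Big/\int_0^1re^{-Rr}dr .
\]
Conditioned on $\cL$, the two densities have ratio between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$.
\end{proof}

\section{Proofs for results in Section \ref{sec:theory}}

\subsection{The estimated inputs}

\begin{prop}\label{prop:inputs}
The vectors $\widehat c-c$ and $\widehat g-g$ are small. Moreover, $\widehat\sigma-\sigma=o_\mu(1)$ and $\sqrt n(\widetilde b_j-b_j)/\widehat\sigma=T+o_\mu(1)$.
\end{prop}

\begin{proof}
All estimators are evaluated at $\widehat\beta=\beta_t$. By \eqref{eq:anch}, the anchors contribute $O(\bk n^{-3/4})=o(n^{-1/4})$ w.o.p.\ to $\widehat g$, to $\widehat J$ and to the matrices $\widehat H,\widehat H_0$ below. Replacing $n-q$ by $n$ in their means costs $O(q/n)$.

The free part of $\widehat g$ has mean $g+O(n^{-1/4})$, by \eqref{eq:pop}. Its summand $n^{-1/4}(\psi_{\beta_t+n^{-1/4}a}-\psi_{\beta_t})$ has size $n^{-1/2}$. Hence $\widehat g-g$ is small.

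The free part of $\widehat J$ has mean $J+O(n^{-1/4})$. Applying \eqref{eq:mat} with $\eta=n^{-1/4}$ gives $|\widehat J-J|=o(n^{-1/8})$ w.o.p. The centered free part of $\widehat J\nu$ is $\GG(\gamma x_E)$, where
\[
\gamma=\tfrac12n^{-1/4}\,\nu^\top x_E\,\one(|y-x_E^\top\beta_t|\le n^{-1/4}).
\]
Truncating $\gamma$ to $[-1,1]$ affects a summand with probability $O(e^{-\sqrt n/C})$ and changes the mean negligibly. After truncation, $\gamma x_E$ has size $n^{-1/2}$. Thus $(\widehat J-J)\nu$ is small, and so is
\[
\widehat\nu-\nu=-J^{-1}(\widehat J-J)\nu+O(|\widehat J-J|^2).
\]
In addition, $|\widehat\nu-\nu|=o(n^{-1/8})$ w.o.p.

Let $\widehat H$ and $\widehat H_0$ be the sample means of $\psi_{\beta_t}\chi_{\beta_t}^\top$ and $\chi_{\beta_t}\chi_{\beta_t}^\top$. Let $H$ and $H_0$ be the corresponding population means at $b$. Moving from $b$ to $\beta_t$ changes these population means by $O(|\beta_t-b|)$ in operator norm. By \eqref{eq:mat}, $\sup_{|w|=1}\|(\widehat H-H)w\|$ and $|\widehat H_0-H_0|$ are $O(n^{-1/4})$ w.o.p. Now $\widehat\sigma^2=\widehat\nu^\top\widehat H_0\widehat\nu$ and $\widehat c=-\widehat H\widehat\nu/\widehat\sigma$. Up to errors that are $O(n^{-1/4})$ in $\|\cdot\|$ w.o.p.,
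\[
\widehat\sigma-\sigma=\nu^\top H_0(\widehat\nu-\nu)/\sigma,\qquad
\widehat c-c=-\{H(\widehat\nu-\nu)+c(\widehat\sigma-\sigma)\}/\sigma .
\]
Both differences are therefore small.

Finally, put $m=(n-q)n^{-1/2}\EE\chi_{\beta_t}$. By \eqref{eq:pop}, $m=JB_t+o(1)$, so $|m|=O(\sqrt\kappa)$. Using \eqref{eq:anch} for the anchors, we get, w.o.p.,
\[
\sqrt n(\widetilde b_j-b_j)=\sigma T-\GG\{\nu^\top(\chi_{\beta_t}-\chi_b)\}-(m+\GG\chi_{\beta_t})^\top(\widehat\nu-\nu)+o(1).
\]
The second and third terms are $o_\mu(1)$ by Lemma~\ref{lem:small}(iii) and (ii). Part (ii) also gives $\sqrt\kappa(\widehat\sigma-\sigma)=o_\mu(1)$. Since $|T|\le C\sqrt\kappa$ w.o.p., the claim follows.
\end{proof}

\subsection{Reduction to a two-dimensional law}

\begin{prop}\label{prop:gauss}
Let $T^\dagger,S^\dagger,c^\dagger,g^\dagger$ be functions of $t$, the anchors and the free observations. Suppose that $T^\dagger-T=o_\mu(1)$, that $\|S^\dagger-S_t\|=o_\mu(\delta)$, and that $c^\dagger-c$ and $g^\dagger-g$ are small. Then, under $\mu$, $\cP(T^\dagger,S^\dagger,c^\dagger,g^\dagger)$ converges in law to the uniform distribution on $(0,1)$.
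\end{prop}

\begin{proof}
Fix a large $R$, and then a large $L$ depending on $R$. The $O$ and $o$ terms below may depend on both.

\medskip\noindent\emph{Step 1: translating the records.}
For $u\in[0,L]$, put $\bar u=u/\sqrt n$. In every record with $\xi\ne0$, replace $U$ by $U-\bar u$, and interchange $Z$ and $Z'$ if $0<U<\bar u$. A star marks quantities computed from the translated records.

On $\{\xi\xi'<0,\ \xi U>0\}$, a record has density $e^{-\xi U}$ relative to the measure $m_1^{-1}|\xi\xi'|\,d\FF\,d\FF\,dU$. The translation preserves this measure, because it fixes the unordered pair $\{Z,Z'\}$ and shifts $U$. Also $\xi^*U^*+\bar u\xi^*=\xi^*U$. A change of variables gives, for every function $F\ge0$ of the free records,
\begin{equation}\label{eq:shift}
\EE\big(e^{-uT-u^2/2}F\big)=\EE(\cR_uF^*),\qquad
\log\cR_u=\sum_{i>q}(\xi_i-\xi_i')U_i\one(0<U_i<\bar u)-\frac{u^2}2 .
\end{equation}
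Each summand has mean $\frac12\bar u^2(\EE\xi_+^2+\EE\xi_-^2)+O(\bar u^3)=u^2/(2n)+O(n^{-3/2})$. After multiplication by $\sqrt n$, it has size $n^{-1/2}$. By \eqref{eq:vec}, $\cR_u=1+o(1)$ w.o.p. Moreover,
\[
\EE\cR_u^2\le\big[1+\EE\{\bar u|\xi|(e^{2\bar u(|\xi|+|\xi'|)}-1)\}\big]^n=O(1).
\]

Let $\Xi$ be $\xi$ or some $\psi_\beta$. Then $\Xi^*-\Xi=\one(0<U<\bar u)\{\Xi(Z')-\Xi(Z)\}$ has size $n^{-1/2}$, and
\begin{equation}\label{eq:drift}
\EE(\Xi^*-\Xi)=\EE\big[(1-e^{-\bar u\xi_+})\{m_1^{-1}\EE(\xi_-\Xi)-\Xi\}\big]=-\bar u\,\EE(\xi\Xi)+O(1/n)
\end{equation}
in Euclidean norm.

\medskip\noindent\emph{Step 2: comparison in total variation.}
Extend $\mu$ by an independent $u$, uniform on $[0,L]$. Partition the $t$-axis into cells of length $L$. By averaging over translations of the partition, we can choose one for which $t$ is within $\sqrt L$ of a cell endpoint with probability at most $2/\sqrt L$. Let $t_0$ be the left endpoint of the cell containing $t$. Let $I_0$ be the part of $I$ covered by the cells that meet $\{t:|B_t|\le\sqrt\kappa\}$. By Lemma~\ref{lem:local}, $\mu(t\notin I_0)\to0$.

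For $t\in I_0$, define
\[
T^\circ=T^*+u,\qquad S^\circ=S^*_{t_0}+uc+(t-t_0)g .
\]
By \eqref{eq:drift}, both $T^\circ-T$ and $S^*_{t_0}-S_{t_0}+uc$ are small. Here we use $|\EE(\xi\psi_{\beta_{t_0}})-c|\le C|\beta_{t_0}-b|$. By \eqref{eq:pop}, $S_{t_0}-S_t+(t-t_0)g$ is small too. Hence $S^\circ-S_t$ is small. The bounds on $\cR_u$, Lemma~\ref{lem:small}(i) and Lemma~\ref{lem:jac} now give, uniformly in $(u,t)$,
\begin{equation}\label{eq:tv}
\EE\big|\cR_u\Pi_{t_0}W(S^\circ)-\Pi_tW(S_t)\big|\lll\EE\{\Pi_tW(S_t)\}.
\end{equation}
Let $\mu^\circ$ be the probability measure proportional to $\cR_u\Pi_{t_0}W(S^\circ)\,du\,dt\,dP$ with $(u,t)\in[0,L]\times I_0$. Integrating \eqref{eq:tv} and using \eqref{eq:mass} shows that $\mu^\circ$ and $\mu$ are $o(1)$ apart in total variation.

Under $\mu^\circ$, condition on the translated records, the anchors and $t_0$. By \eqref{eq:shift}, the pair $(u,t)$ then has density exactly proportional to $e^{-\varphi}$ on $\mathcal Q=[0,L]\times([t_0,t_0+L]\cap\bar I)$, where $\bar I$ is the closure of $I$ and
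\[
\varphi(u',t')=\tfrac12(T^*+u')^2+\Psi\{S^*_{t_0}+u'c+(t'-t_0)g\}.
\]
Let $\cP^\circ$ be the mass that this density assigns to $\{u'\le u\}$. By the probability integral transform, $\cP^\circ$ is exactly uniform under $\mu^\circ$.

\medskip\noindent\emph{Step 3: removing the window.}
The Hessian form of $\varphi$ in direction $(w_1,w_2)$ is at least $w_1^2+|w_1c_E+w_2g_E|^2/C_0$. Thus $\varphi$ is strongly convex, with a constant independent of $n,R,L$. The set $\cL=\{(u',t')\in\mathcal Q:\varphi\le\min_{\mathcal Q}\varphi+R\}$ has diameter at most $C\sqrt R$, which we make less than $\sqrt L$.

By Lemma~\ref{lem:convex} and Step 2, the following event has $\mu$-probability at least
\begin{equation}\label{eq:prob}
1-\vartheta(R)-4/\sqrt L-o(1).
\end{equation}
The point $(u,t)$ lies in $\cL$ and is at distance at least $\sqrt L$ from the four lines $u'\in\{0,L\}$, $t'\in\{t_0,t_0+L\}$. On this event $\cL$ meets none of these lines. By convexity, it is then the whole level set $\{\varphi\le\min\varphi+R\}$ in $\mathcal D=\RR\times\bar I$.

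\medskip\noindent\emph{Step 4: inserting the estimates.}
The statistic in the proposition is the mass of $\{u'\le u\}$ under the law on $\mathcal D$ proportional to $e^{-\varphi^\dagger}$, where
\[
\varphi^\dagger(u',t')=\tfrac12(T^\dagger+u'-u)^2+\Psi\{S^\dagger+(u'-u)c^\dagger+(t'-t)g^\dagger\}.
\]
We show that, on the event of Step 3, $\varphi^\dagger-\varphi$ is constant on $\cL$ up to $o_\mu(1)$. For the quadratic terms this follows from $T^\dagger-T^\circ=o_\mu(1)$.

For $(u',t')\in\cL$, put $z=S^\circ+(u'-u)c+(t'-t)g$ and $\bar z=(z+S^\circ)/2$. With probability tending to one, $\Psi(z)\le\varphi(u,t)+R=O(\kappa)$, by Lemmas~\ref{lem:weight} and \ref{lem:local}. The function
\[
\mathfrak d(z')=\Psi(z')-\Psi(\bar z)-\nabla\Psi(\bar z)^\top(z'-\bar z)
\]
is nonnegative. Since $\varphi$ oscillates by at most $R$ on $\cL$, we have $\mathfrak d(z)+\mathfrak d(S^\circ)\le2R$. For $\|w\|=\delta$, Lemma~\ref{lem:weight} gives
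$0\le\mathfrak d(z\pm w)\le2R\pm\nabla\mathfrak d(z)^\top w+C$,
and likewise at $S^\circ$. By homogeneity,
\[
|\{\nabla\Psi(z)-\nabla\Psi(S^\circ)\}^\top w|\le(4R+2C)\|w\|/\delta\qquad\text{for all }w .
\]
The argument of $\Psi$ in $\varphi^\dagger$ is $z+w$, with
\[
w=(S^\dagger-S^\circ)+(u'-u)(c^\dagger-c)+(t'-t)(g^\dagger-g),\qquad\|w\|=o_\mu(\delta).
\]
Use the last two displays, then $\|S^\circ-S_t\|=o_\mu(\delta)$, and then Lemma~\ref{lem:small}(i). Uniformly on $\cL$,
\begin{align*}
\Psi(z+w)-\Psi(z)&=\nabla\Psi(S^\circ)^\top w+o_\mu(1)=\nabla\Psi(S_t)^\top w+o_\mu(1)\\
&=\nabla\Psi(S_t)^\top(S^\dagger-S^\circ)+o_\mu(1).
\end{align*}
The leading term does not depend on $(u',t')$, as required.

Apply Lemma~\ref{lem:convex} on $\mathcal D$ to $\varphi^\dagger$, and on $\mathcal Q$ to $\varphi$. With probability at least \eqref{eq:prob}, the statistic is within $2\vartheta(R)+o(1)$ of $\cP^\circ$. Let $n\to\infty$, then $L\to\infty$, and then $R\to\infty$.
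\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Propositions \ref{prop:law}--\ref{prop:gauss}, $\mathrm{Pivot}(b_j)$ is asymptotically uniform given $\cE$. This proves the coverage statement.

For the length, we adapt the type of bound given by Kivaranovic and Leeb \cite{KL} in the Gaussian model. Keep the notation of the preceding proof, and put $M=1+c^\top\Omega^{-1}c$, which is now bounded. Let $F(\varsigma)$ be the mass of $\{u'\le u\}$ under the law on $\mathcal D$ proportional to $e^{-\varphi+\varsigma u'}$.

Fix $M_0$. By strong convexity, for $|\varsigma|\le M_0$ the $R$-level set of $\varphi-\varsigma u'$ lies in an $R'$-level set of $\varphi$, where $R'\ge R$ does not depend on $n$. Step 4 applies equally to this larger set. By Lemma~\ref{lem:convex}, with probability at least \eqref{eq:prob},
\begin{equation}\label{eq:curve}
\sup_{|\varsigma|\le M_0}\big|\mathrm{Pivot}(b_j+\varsigma\widehat\sigma/\sqrt n)-F(\varsigma)\big|\le2\vartheta(R)+o(1).
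\end{equation}

We claim that $(\Phi^{-1}\circ F)'\le-M^{-1/2}$. For fixed $\varsigma$, let $\pi$ and $F_\pi$ be the marginal density and distribution function of $u'$. Since $\partial_{u'}^2\varphi\le M$, the function $\pi(r)e^{Mr^2/2}$ is an integral of log-convex functions and so is log-convex. For each $r$ there is thus a $\zeta$ with $\pi(r+w)\ge\pi(r)\exp(-\zeta\sqrt Mw-Mw^2/2)$ for all $w$. Integration gives
\[
F_\pi(r)\ge\frac{\pi(r)\Phi(\zeta)}{\sqrt M\phi(\zeta)},\qquad 1-F_\pi(r)\ge\frac{\pi(r)\Phi(-\zeta)}{\sqrt M\phi(\zeta)} .
\]
Put $z=\Phi^{-1}\{F_\pi(r)\}$. The ratio $\Phi/\phi$ is increasing. Using the first inequality if $\zeta\ge z$ and the second otherwise, we get $\pi(r)\le\sqrt M\phi(z)$. Hence $u'$ is a function of a standard normal variable $N$ with slope at least $M^{-1/2}$. Increasing functions of $N$ are nonnegatively correlated, so
\[
-F'(\varsigma)=\Cov\{u',\one(u'>u)\}\ge M^{-1/2}\phi[\Phi^{-1}\{F(\varsigma)\}].
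\]
This proves the claim.

Fix $0<\varepsilon<\alpha/2$. By the claim, $F$ falls from $1-\alpha/2+\varepsilon$ to $\alpha/2-\varepsilon$ over an interval of length at most $2\sqrt M\,\Phi^{-1}(1-\alpha/2+\varepsilon)$. On the event of Step 3, $|F(0)-\cP^\circ|\le2\vartheta(R)$, and $\cP^\circ$ is asymptotically uniform. So this interval lies in $[-M_0,M_0]$ with probability as close to one as we wish, once $M_0,R,L$ are large. If also $2\vartheta(R)<\varepsilon$, then \eqref{eq:curve} and monotonicity show that it contains $\sqrt n(\CI-b_j)/\widehat\sigma$. Since $\widehat\sigma=\sigma+o_\mu(1)$ and $\varepsilon$ is arbitrary, the length bound follows. \qed

\subsection{Proof of Corollary \ref{cor:model}}

Define $\kappa_0$ with $\ell=-\log\PP(\widehat E=E)$, and choose $\kappa$ as before. On $\{\widehat E=E\}$, the vector $\omega_E-\lambda s$ is a subgradient of the loss at $\widehat\beta$. By Lemma~\ref{lem:local}(i) and the Gaussian tail of $\omega_E$, the event $\{\widehat E=E,\ \sqrt n|\widehat\beta-b|>\sqrt\kappa\}$ has negligible probability.

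On the rest of $\{\widehat E=E\}$, for each $s$, the vector $\widehat V$ lies in a fixed ball of radius $\sqrt\kappa$. Such a ball has volume at most $e^{\pi\kappa}$ in any dimension, because $\int e^{-\pi|z|^2}dz=1$. The outcomes in these balls with $\mathfrak p(\cE)<e^{-5\kappa}$ thus have total probability at most $2^qe^{(\pi-5)\kappa}$. Both exceptional probabilities are $o\{\PP(\widehat E=E)\}$. Theorem~\ref{thm:main} applies uniformly to the outcomes with $\mathfrak p(\cE)\ge e^{-5\kappa}$. Averaging over them proves the first statement.

For the second, discard the models with $\PP(\widehat E=E)<n^{-1}(ep)^{-|E|}$. Their total probability is at most $n^{-1}\sum_{q\ge1}e^{-q}<1/n$. Every remaining model of size at most $q_n$ has $\Lambda^2\kappa_0=O(q_n\Lambda^3+\Lambda^2\log n)=o(\sqrt n)$. \qed

\subsection{Proof of Theorem \ref{thm:old}}

\emph{Rarity.} On the given subinterval of $I$, expanding the squared determinant gives $\EE\Pi_t=\det G_E(\beta_t)\ge1/C$. There we also have $\EE\Psi(S_t)^2=O(r_n^4)$, because $p$ is fixed and $|d|+|\EE S_t|=O(r_n)$. Jensen's inequality under the law proportional to $\Pi_t\,dP$, followed by Cauchy--Schwarz, gives $\EE\{\Pi_tW(S_t)\}\ge e^{-Cr_n^2}$. Hence $\ell=O(r_n^2+\log n)=o(\sqrt n)$, and \eqref{eq:growth} holds. It remains to check the hypotheses of Proposition~\ref{prop:gauss} for the inputs in \eqref{eq:old}.

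\medskip\noindent\emph{Population inputs.} By \eqref{eq:pop} and convexity, $|\bar b-b|=O(h^2)$. The function $\psi_{b,E}-\chi_b$ has size $h$. Thus $\bar\sigma-\sigma$, $\bar c-c$ and $\bar G-G(b)$ are all $O(h)=o(n^{-1/4})$. In particular, $\bar c-c$ and $\bar Ga-g$ are small.

\medskip\noindent\emph{Remainders near a nonrandom point.} Let $S^{\rm f}=n^{-1/2}\sum_{i>q}\psi_b(Z_i)$, and define
\[
\Rem(B)=S(b+B/\sqrt n)-S^{\rm f}-G(b)B .
\]
For nonrandom $B$ with $|B|=O(\sqrt\kappa)$, \eqref{eq:pop} and \eqref{eq:anch} give $\Rem(B)=\GG(\psi_\beta-\psi_b)+o(1)$ w.o.p., where $\beta=b+B/\sqrt n$. The function $\psi_\beta-\psi_b$ has size $o(n^{-1/4})$. If $|\beta'-\beta|\le\varepsilon'/\sqrt n$, monotonicity of $\cK_h$ bounds $|\psi_{\beta'}-\psi_\beta|$ by
\[
|x|\big\{\cK_h(x_E^\top\beta+\varepsilon'|x|/\sqrt n-y)-\cK_h(x_E^\top\beta-\varepsilon'|x|/\sqrt n-y)\big\}.
\]
This envelope has size $n^{-1/2}$ and mean $O(\varepsilon'/\sqrt n)$. So $\Rem$ oscillates by at most $C\varepsilon'+o(1)$ w.o.p.\ on the ball of radius $\varepsilon'$ about $B$.

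Fix $C_1,\varepsilon>0$, and let $\mathcal A(B)$ be the event that $|\Rem|>\varepsilon$ somewhere within distance $C_1$ of $B$. Take a finite net and apply \eqref{eq:bil} at its points, as in Lemma~\ref{lem:small}(iii). This gives
\begin{equation}\label{eq:ball}
\EE\{\Pi_tW(S_t)\one_{\mathcal A(B)}\}\lll\EE\{\Pi_tW(S_t)\},
\end{equation}
uniformly over $|B|=O(\sqrt\kappa)$. In particular, $\Rem(B_t)=o_\mu(1)$.

\medskip\noindent\emph{Remainders near the refitted estimator.} For $m\in\mathbb Z^p$, let $W^{(m)}(z)=W(z)e^{-|z-m|^2}$. This is a constant, at most one, times a Scheme I weight with covariance $(\Omega^{-1}+2\Id)^{-1}$ and another $d$. Lemma~\ref{lem:replace} is uniform in $d$, so \eqref{eq:ball} holds for every $W^{(m)}$, uniformly in $m$. Use it with $B=B_t-G_E(b)^{-1}m_E$, and sum over the polynomially many $m$ with $|m|\le C\sqrt\kappa$.

We have $\sum_mW^{(m)}\le CW$, and $W(z)\le CW^{(m)}(z)$ when $m$ is the lattice point nearest to $z$. The point nearest to $S_t$ is among those summed whenever $\Psi(S_t)\le\kappa$. Lemma~\ref{lem:local}(iii) therefore shows that $\Rem=o_\mu(1)$ uniformly on any ball of fixed radius about
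\[
B_t-G_E(b)^{-1}S_{t,E}=B^\circ+o_\mu(1),\qquad B^\circ:=-G_E(b)^{-1}S_E^{\rm f}.
\]
On such a ball, $S_E(b+B/\sqrt n)=G_E(b)(B-B^\circ)+o_\mu(1)$. By convexity, the refitted estimator exists with probability tending to one, and $B^{\rm re}:=\sqrt n(\beta^{\rm re}-b)=B^\circ+o_\mu(1)$. Also $|B^{\rm re}|=O(\sqrt\kappa)$ with probability tending to one.

The second input of \eqref{eq:old} now differs from $S_t$ by $\Rem(B^{\rm re})-\Rem(B_t)+O(h\sqrt\kappa)=o_\mu(1)$. For the first input, \eqref{eq:pop} and Lemma~\ref{lem:small}(iii) give
\[
B_j^\circ=\sigma T-\GG\{\nu^\top(\psi_{b,E}-\chi_b)\}+O(\sqrt nh^2+h\sqrt\kappa)=\sigma T+o_\mu(1).
\]
Since $(\bar\sigma-\sigma)T=O(h\sqrt\kappa)=o(1)$ w.o.p., we have $B_j^{\rm re}/\bar\sigma=T+o_\mu(1)$. Proposition~\ref{prop:gauss} applies and completes the proof. \qed

\end{document}
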